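# The size of the smallest stochastic mesh for American options on high-dimensional Brownian motion

Claude

*Autonomous unpublished manuscript*

A stochastic mesh prices an American option by dynamic programming over a finite set of states joined by weighted arcs. We ask how many states are needed when the states and their nonnegative weights may be chosen in any way that does not depend on the payoff. Consider an $n$-dimensional Brownian motion with $T$ equally spaced exercise dates, and require mean absolute error at most $\varepsilon$ for each payoff with values in $[0,1]$. For small $\varepsilon$ and $T\ge\varepsilon^{-3}$, we show that the smallest mesh has $T^{\Theta(\min(n,\varepsilon^{-2}))}$ nodes per date. The curse of dimensionality thus affects every such mesh up to dimension of order $\varepsilon^{-2}$, and then stops. The upper bound comes from a random reduction of the stopping problem to $k\ge3$ dimensions. For these payoffs its mean square error is at most $1/(k-2)$, regardless of $n$, $T$ and the smoothness of the payoff.

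## 1 Introduction

The difficulty of pricing an American option depends on the number $n$ of state variables and the number $T$ of exercise dates. A binomial lattice recombines, so its size is polynomial in $T$, but the degree of the polynomial is $n$. The random tree of Broadie and Glasserman (1997) has a size independent of $n$, but it does not recombine and grows exponentially in $T$.

The stochastic mesh of Broadie and Glasserman (2004) was designed to combine the two advantages. It uses $b$ random states at each date and joins consecutive dates by weighted arcs. Its authors show that the choice of mesh can decide whether the variance grows exponentially in $T$, and they suggest that a well-chosen mesh outperforms lattices in high dimensions. For their *average density* mesh, however, the value of $b$ needed for a given accuracy can be exponential in $n$ (Proposition 1 below). Is this a defect of that choice, or is it the price of recombination? More precisely, how large is the best possible mesh?

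The general guarantees that we know for meshes and trees are exponential in one of the two parameters. Belomestny, Kaledin, and Schoenmakers (2020) bound the complexity of a truncated average density mesh by a power of $T$ whose exponent is linear in $n$. The bounds for the quantization trees of Bally, Pagès, and Printems (2005) also have exponents linear in $n$. The random grids of Rust (1997) require bounds on the transition density that deteriorate exponentially with $n$ in models with independent factors. The random scenario trees of Pflug and Pichler (2026) avoid the dimension, but have an exponent governed by the number of stages. We know of no earlier lower bound that applies to all meshes.

In this paper we answer the question for Brownian state variables. This case includes the multi-asset Black–Scholes models used in the experiments of Broadie and Glasserman (2004). We allow arbitrary random nodes and nonnegative weights, provided that they do not depend on the payoff, and we measure the worst mean absolute error over payoffs with values in $[0,1]$. For $\varepsilon\le1/2000$ and $T\ge\varepsilon^{-3}$ equally spaced dates, the least number $b^*$ of nodes per date that achieves error $\varepsilon$ satisfies

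$$T^{\,c\min(n,\varepsilon^{-2})}\le b^*\le T^{\,C\min(n,\varepsilon^{-2})}\tag{1}$$

with universal constants $c,C>0$. In particular, at fixed accuracy there is a mesh whose size is polynomial in $T$ and independent of $n$. It is the image of a trinomial lattice of dimension $k=O(\varepsilon^{-2})$ under a Gaussian random field.

Earlier dimension reductions for American options, such as Bayer, Häppölä, and Tempone (2019) and Redmann (2022), exploit structure in the payoff or the model. Ours is oblivious to the payoff, in the manner of Johnson and Lindenstrauss (1984). Its closest precedents lie outside finance. Ghazi, Kamath, and Raghavendra (2018) compose functions on Gaussian space with a random map so as to preserve their correlations across one noise step. Their bound on the reduced dimension is exponential in a power of $1/\varepsilon$ and deteriorates as the step shrinks. Bonetto *et al* (2017) approximate a Gaussian thermostat by a finite reservoir, uniformly in time. Their evolution is linear, and their bound grows with the dimension of the system. Our proof borrows from Kipnis and Varadhan (1986) the device of viewing a random environment from a moving particle and measuring errors in a negative norm.

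Our results concern meshes, and we do not claim a faster pricing algorithm. The nested simulation method of Chen and Goldberg (2018), which is not a mesh, uses at most $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$ simulated paths. A consequence of (1) is that, for small $\varepsilon$ and large $n$, no mesh in our sense can match this dependence on $T$.

Section 2 defines a general mesh and examines the average density method. Section 3 gives the dimension reduction and the new mesh. Section 4 gives the lower bound, and Section 5 concludes. The Appendix contains all proofs.

## 2 The general stochastic mesh

Let $S_t$ be a standard Brownian motion in $R^n$ with $S_0=0$, observed at $t=0,1,\dots,T$, and write $P_uF(x)=E[F(x+S_u)]$. A *payoff* is a Borel function $h(t,x)\ge0$. The option value is $Q=Q(0,0)$, where $Q(T,x)=h(T,x)$ and

$$Q(t,x)=\max\big(h(t,x),\,E[Q(t+1,S_{t+1})\mid S_t=x]\big).$$

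Correlated geometric Brownian motions with constant coefficients are functions of $(t,S_t)$, so the asset prices and the discounting can be absorbed into $h$. We call $h$ a *unit payoff* if it takes values in $[0,1]$.

A *mesh of width $b$* consists of a root $X_0(1)=0$, at most $b$ nodes $X_t(i)\in R^n$ at each later date, and weights $w_t(i,j)\ge0$. The joint law of the nodes and weights is arbitrary, but the same law is used for every payoff. The weights need not sum to one. The mesh estimator is $\hat Q=\hat Q(0,1)$, where $\hat Q(T,i)=h(T,X_T(i))$ and

$$\hat Q(t,i)=\max\Big(h(t,X_t(i)),\ \sum_jw_t(i,j)\,\hat Q(t+1,j)\Big).\tag{2}$$

This is recursion (4) of Broadie and Glasserman (2004), with the factor $1/b$ included in the weights. Let $b^*(n,T,\varepsilon)$ be the least width of a mesh for which $E|\hat Q-Q|\le\varepsilon$ for each unit payoff.

*Examples:* The definition covers likelihood ratio weights with any payoff-independent mesh densities, low-discrepancy meshes, random trees, quantization trees and multinomial lattices. It excludes negative weights, which regression can produce, and control variates tailored to the payoff.

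The average density mesh, in its stratified form, takes $b$ independent paths of $S$ as its nodes. With $f$ the one-step transition density, it sets $w_0(1,j)=1/b$ and

$$w_t(i,j)=\frac{f(X_t(i),X_{t+1}(j))}{\sum_{l=1}^bf(X_t(l),X_{t+1}(j))},\qquad t\ge1.$$

**PROPOSITION 1** (Average density mesh) *Let $b\ge2$ and $T\ge2$.*

*(i) For every unit payoff, $E|\hat Q-Q|\le T\sqrt{6T^n/(b-1)}$.*

*(ii) There is a unit payoff, depending on only one coordinate of $S$, for which $E\hat Q-Q\ge\frac18-\frac b2\left(\frac23\right)^{n/2}$.*

Part (i) is a version of a bound of Belomestny, Kaledin, and Schoenmakers (2020). Part (ii) is an instance of the weight collapse familiar from particle filtering (Bengtsson, Bickel, and Li, 2008). In high dimensions each node gives almost all its weight to its own successor, and the recursion acquires foresight. To avoid this with few nodes, we will make the nodes strongly dependent.

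## 3 Selection of the mesh from a random field

Fix an integer $k$. Let $Y:R^k\to R^n$ be a continuous centered Gaussian field with independent coordinates, each having covariance

$$E[Y^a(z)Y^a(z')]=\rho(z-z'),\qquad\rho(z)=\exp\big(-|z|^2/(2k)\big).$$

Let $Z_1=0$ and $Z_{t+1}=Z_t+\Delta_t$ define a random walk in $R^k$, independent of $Y$. The coordinates of $\Delta_t$ are independent and symmetric, with variance

$$v_t=\log(1+1/t).$$

We replace $S_t$ by $\sqrt t\,Y(Z_t)$ and solve the stopping problem *with $Y$ held fixed*. This is a problem in $k$ dimensions. Its value function is given by $R(T,z)=h(T,\sqrt T\,Y(z))$ and

$$R(t,z)=\max\Big(h\big(t,\sqrt t\,Y(z)\big),\ E\big[R(t+1,z+\Delta_t)\mid Y\big]\Big),\qquad1\le t<T.\tag{3}$$

To handle the first period, take $2k$ independent copies of the field, with value functions $R^{(l)}$, and set

$$\hat Q_k=\max\Big(h(0,0),\ \frac1{2k}\sum_{l=1}^{2k}R^{(l)}(1,0)\Big).\tag{4}$$

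The motivation is as follows. For each $z$, the vector $\sqrt t\,Y(z)$ has exactly the law of $S_t$. Also $|\Delta_t|^2$ is close to $kv_t$, so $\rho(\Delta_t)$ is close to $\sqrt{t/(t+1)}$, the correlation of $S_t$ and $S_{t+1}$. These facts are far from sufficient, however. They describe averages over $Y$, whereas the holder in (3) knows the entire field. Moreover, given $Y$, the state is confined at each date to a $k$-dimensional surface in $R^n$.

Let $h^*=\max_th(t,S_t)$. When $E[(h^*)^2]<\infty$, define

$$\sigma_t^2=E\big[\operatorname{var}(Q(t+1,S_{t+1})\mid S_t)\big],\qquad\sigma^2=\sum_{t=0}^{T-1}\sigma_t^2.$$

A standard estimate, given as Lemma 1 in the Appendix, shows that $\sigma^2\le4E[(h^*)^2]$ and that $\sigma^2\le1$ for unit payoffs.

**THEOREM 1** (Dimension reduction) *Let $k\ge3$ and $\Delta_t\sim N(0,v_tI_k)$. For all $n$ and $T$ and every payoff with $E[(h^*)^2]<\infty$,*

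$$E\big[(\hat Q_k-Q)^2\big]\le\frac{\sigma^2}{k-2}.$$

The moment condition holds for basket, spread and max-options on lognormal assets. No continuity of $h$ is required. The number of dates does not appear because the *squared* errors add: the step from $t$ to $t+1$ contributes $O(\sigma_t^2/k)$, and the $\sigma_t^2$ sum to the variance of a single martingale.

*Remark:* Theorem 1 holds with the same proof for arbitrary dates $0<t_1<\dots<t_T$. One uses the states $\sqrt{t_j}\,Y(Z_j)$ and the variances $v_j=\log(t_{j+1}/t_j)$.

### 3.1 Mesh estimator

To obtain a finite mesh, we give the walk trinomial steps. Let $a_t$ be the smallest number of the form $2^j$, with $j$ an integer, such that $a_t^2\ge2v_t$. Then $p_t=v_t/a_t^2$ lies in $(1/8,1/2]$. Let each coordinate of $\Delta_t$ take the values

$$-a_t,\ 0,\ a_t\quad\text{with probabilities}\quad p_t/2,\ 1-p_t,\ p_t/2.\tag{5}$$

Each step size is an integer multiple of all later ones, so the walk recombines.

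Now (3)–(4) is an instance of (2). The nodes at date $t$ are the points $\sqrt t\,Y^{(l)}(z)$, with $l\le2k$ and $z$ a possible value of $Z_t$. The weights out of the root are $1/(2k)$, and the other weights are the transition probabilities of $Z$ within each copy. We call this the *field mesh*.

**THEOREM 2** (Field mesh) *Let $k\ge5$. The field mesh has width at most $2k(8T)^k$. There is a universal constant $C_0$ such that, for all $n$ and $T$ and every payoff with $E[(h^*)^2]<\infty$,*

$$E\big[(\hat Q_k-Q)^2\big]\le\frac{C_0\,\sigma^2}{k}.$$

Each field is needed only on a product grid with at most $8T$ points per axis. Its covariance matrix there is a Kronecker product, so it can be sampled with $O(nk(8T)^{k+1})$ operations. The dimension $n$ enters the work only through this linear factor and through the evaluation of payoffs.

### 3.2 Path estimator

The field mesh also yields an exercise policy. At date $t$ in state $x$, the remaining problem has the original form, with payoff $(s,y)\mapsto h(t+s,x+y)$. We may therefore root a new mesh at $(t,x)$.

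Given $\varepsilon\in(0,1)$, take $k\ge\max(5,9C_0\varepsilon^{-2})$ and an odd integer $N\ge4\log(T/\varepsilon)$. Along a path of $S$, let $\tilde Q_t$ be the median of $N$ independent field mesh estimates of $Q(t,S_t)$. Let $\hat\tau$ be the first $t<T$ at which $h(t,S_t)\ge\tilde Q_t-\varepsilon$, or $T$ if there is none.

**PROPOSITION 2** (Path estimator bias) *For every unit payoff, $Q-3\varepsilon\le E[h(\hat\tau,S_{\hat\tau})]\le Q$.*

We do not assert that $\hat Q_k$ is biased high, as the estimator of Broadie and Glasserman (2004) is. Confidence limits for $Q$ follow instead from Theorems 1 and 2 and Chebyshev's inequality.

## 4 Minimal mesh size

For unit payoffs, Proposition 1 gives a mesh whose exponent is of order $n$, and Theorem 2 gives one whose exponent is of order $\varepsilon^{-2}$. The next result shows that, when there are many dates, no mesh improves the order of the smaller exponent.

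**THEOREM 3** (Lower bound) *There is a universal constant $c_0>0$ with the following property. Let $\varepsilon\le1/2000$ and $d=\min(n,\varepsilon^{-2})$. If a mesh of width $b$ satisfies $|E\hat Q-Q|\le\varepsilon$ for every unit payoff, then*

$$b\ge(T/d)^{c_0d}.$$

The hypothesis involves only the bias, so averaging independent copies of a smaller mesh does not evade the bound.

The proof follows a random path through the mesh and measures what it reveals about its terminal node, whose entropy is at most $\log b$. Accuracy on options with two exercise dates forces the increments of the path to spread over order $d$ directions at each time scale. As a result, order $d$ units of information are revealed each time the remaining horizon is halved.

**COROLLARY 1** (Minimal width) *There are universal constants $c,C>0$ such that $b^*(n,T,\varepsilon)$ satisfies (1) for all $n\ge1$, $0<\varepsilon\le1/2000$ and $T\ge\varepsilon^{-3}$.*

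Some assumption on the process is needed for a polynomial mesh to exist. The definitions of Section 2 apply to any Markov chain, with nodes taken in its state space, and in that generality the exponential growth of the random tree cannot be avoided.

**PROPOSITION 3** (General Markov chains) *Let the state at date $t$ be the record, in $\{-1,1\}^t$, of $t$ fair coin tosses. If a mesh of width $b$ satisfies $|E\hat Q-Q|\le1/2000$ for every unit payoff, then $b\ge(3/2)^T$.*

## 5 Conclusions

For Brownian state variables, bounded payoffs and many exercise dates, we have determined the size of the best payoff-independent mesh with nonnegative weights, up to a constant factor in the exponent. Below dimension $\varepsilon^{-2}$, the average density mesh is optimal in this sense, and its exponent has the same order as that of a lattice. Far above that dimension, a mesh drawn from a random field is smaller, and its size no longer depends on the number of assets.

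These are worst-case results, and we report no numerical experiments. The constants have not been optimized, and the field mesh is too large for practical use at ordinary pricing accuracies. The lower bound does not rule out small meshes for a particular payoff. It does show that a uniformly accurate method of the form (2) with a smaller order of exponent must use the payoff or allow negative weights. The control variates that Broadie and Glasserman (2004) found essential have both features. We have not determined $b^*$ when $T$ is comparable to $\varepsilon^{-2}$ or smaller. Nor do we know whether the upper bound in (1) can be attained by a mesh that is always biased high.

## Appendix

Below, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Proof of Proposition 1:** (i) Regard the root as $b$ copies of the origin. Let $e_t$ be the average over $i$ of $|\hat Q(t,i)-Q(t,X_t(i))|$. Since $\sum_iw_t(i,j)=1$, we have $e_t\le e_{t+1}+b^{-1}\sum_i|D_i|$, where

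$$D_i=\sum_jw_t(i,j)Q(t+1,X_{t+1}(j))-E[Q(t+1,S_{t+1})\mid S_t=X_t(i)].$$

Condition on the nodes at date $t$ and put $f_l=f(X_t(l),\cdot)$. The summands in $D_i$ are independent, and $D_i$ has mean zero. Its variance is at most $\int f_i^2/\sum_lf_l$, which is the conditional mean of $w_t(i,i)$. Hence $ED_i^2\le Ew_t(1,1)$.

Let $g$ be the density of $S_{t+1}$, and put $L_l=(f_l/g)(X_{t+1}(1))$. Given $X_{t+1}(1)$, the variables $L_2,\dots,L_b$ are independent with mean one. A Gaussian integral gives $EL_1=EL_2^2=(t+1)^n$. By Chebyshev's inequality,

$$Ew_t(1,1)\le\frac{2EL_1}{b-1}+P\Big(\sum_{l\ge2}L_l<\frac{b-1}2\Big)\le\frac{6T^n}{b-1}.$$

Taking square roots and summing over $t$ proves (i).

(ii) Take $h(1,\cdot)=1/2$, $h(2,x)=1\{x^1>0\}$, and $h=0$ at the other dates. The continuation value at date 1 is uniform on $[0,1]$, so $Q=5/8$. Keeping only the arc from each node at date 1 to its own successor gives $E\hat Q\ge3/4-E[1-w_1(1,1)]$. With $t=1$ and the $f_l$ evaluated at $X_2(1)$,

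$$1-w_1(1,1)\le\sum_{l\ge2}\frac{f_l}{f_1+f_l}\le\frac12\sum_{l\ge2}\sqrt{f_l/f_1}.$$

Each square root has mean $E\exp(-|X_1(1)-X_1(2)|^2/8)=(2/3)^{n/2}$. □

Theorems 1 and 2 rest on two lemmas.

**LEMMA 1** *We have $\sigma^2\le4E[(h^*)^2]$. For a unit payoff, $\sigma^2\le1$.*

**Proof of Lemma 1:** Put $Q_t=Q(t,S_t)$, $C_t=E[Q_{t+1}\mid S_t]$ for $t<T$, and $C_T=0$. These are square integrable, since $Q_t\le E[h^*\mid S_0,\dots,S_t]$. The variable

$$D=\sum_{t=0}^T(Q_t-C_t)=Q+\sum_{t=0}^{T-1}(Q_{t+1}-C_t)$$

has mean $Q$ and variance $\sigma^2$. Whenever $Q_t>C_t$, we have $Q_t=h(t,S_t)\le h^*$. Therefore

$$ED^2=Q^2+\sigma^2=\sum_{t=0}^TE[Q_t^2-C_t^2]\le2E[h^*D].$$

The Cauchy–Schwarz inequality gives $ED^2\le4E[(h^*)^2]$. If $h^*\le1$, then $\sigma^2\le2Q-Q^2\le1$. □

Let $\varphi_t$ be the characteristic function of $\Delta_t$. For both of our choices of step, $0\le\varphi_t<1$ almost everywhere. Put $r_t=e^{-v_t/2}$ and let $\theta_m\sim N(0,(m/k)I_k)$.

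**LEMMA 2** *Suppose that for all $1\le t<T$ and all integers $m\ge1$,*

$$E\left[\frac{(\varphi_t(\theta_m)-r_t^m)^2}{1-\varphi_t(\theta_m)^2}\right]\le\beta\,(1-r_t^{2m}).\tag{6}$$

*Then $E[(\hat Q_k-Q)^2]\le(\beta+1/(2k))\,\sigma^2$.*

**Proof of Lemma 2:** Let $\mathcal L$ be the space of square integrable functions of the field $Y$. By stationarity, the shifts $(U_zF)(Y)=F(Y(z+\cdot))$ are unitary on $\mathcal L$. Since $\Delta_t$ is symmetric, $K_t=E[U_{\Delta_t}]$ is a self-adjoint contraction. Let $\gamma$ be the standard normal law on $R^n$, and define an isometry $J:L^2(\gamma)\to\mathcal L$ by $Jq=q(Y(0))$.

Put $h_t(x)=h(t,\sqrt t\,x)$ and $q_t(x)=Q(t,\sqrt t\,x)$. Let $O_t$ be the transition operator from $S_t/\sqrt t$ to $S_{t+1}/\sqrt{t+1}$. By Mehler's formula (see, eg, Janson, 1997), $O_t$ multiplies the Hermite component of degree $m$ by $r_t^m$. Backward induction in (3) shows that $R_t=R(t,0)$ belongs to $\mathcal L$ and that $R(t,z)=U_zR_t$. Thus

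$$R_t=\max(Jh_t,\,K_tR_{t+1}),\qquad Jq_t=\max(Jh_t,\,JO_tq_{t+1}).$$

The errors $e_t=R_t-Jq_t$ therefore satisfy $e_T=0$ and

$$\|e_t\|\le\|K_te_{t+1}+(K_tJ-JO_t)q_{t+1}\|.\tag{7}$$

Fix $t$ and drop it from $K,O,\varphi$ and $r$. Write $q_{t+1}=\sum_{m\ge0}F_m$ for the Hermite decomposition. The vectors $Y(0)$ and $Y(z)$ are standard normal with coordinatewise correlation $\rho(z)$. Mehler's formula gives

$$\langle JF_m,U_zJF_{m'}\rangle=1\{m=m'\}\,\|F_m\|^2\rho(z)^m.$$

Since $\rho(z)^m=E\exp(\mathrm i\,\theta_m\cdot z)$, averaging over a sum of $l$ independent steps yields

$$\langle JF_m,K^lJF_{m'}\rangle=1\{m=m'\}\,\|F_m\|^2E[\varphi(\theta_m)^l],\qquad l\ge0.$$

Hence the cyclic subspaces of $K$ generated by the $JF_m$ are mutually orthogonal. Moreover, the spectral measure of $K$ at $JF_m$ is $\|F_m\|^2$ times the law of $\varphi(\theta_m)$, because the two measures have the same moments and compact support.

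Let $\psi_m(x)=(x-r^m)/\sqrt{1-x^2}$. By (6) and the spectral theorem, $G=\sum_{m\ge1}\psi_m(K)JF_m$ is a well-defined element of $\mathcal L$, with

$$\|G\|^2\le\beta\sum_{m\ge1}(1-r^{2m})\|F_m\|^2=\beta\big(\|q_{t+1}\|^2-\|Oq_{t+1}\|^2\big)=\beta\sigma_t^2.$$

Both $K$ and $O$ fix constants, so $(KJ-JO)q_{t+1}=(I-K^2)^{1/2}G$.

The map $A(e,G)=Ke+(I-K^2)^{1/2}G$ from $\mathcal L\oplus\mathcal L$ to $\mathcal L$ satisfies $AA^*=I$, so it is a contraction. It follows from (7) that

$$\|e_t\|^2\le\|e_{t+1}\|^2+\beta\sigma_t^2,$$

and hence $\|e_1\|^2\le\beta(\sigma^2-\sigma_0^2)$.

Finally, $R^{(l)}(1,0)$ is the sum of $Q(1,Y^{(l)}(0))$ and a copy of $e_1$. The variables $Q(1,Y^{(l)}(0))$ are independent, with mean $EQ(1,S_1)$ and variance $\sigma_0^2$. By (4), the triangle inequality and the Cauchy–Schwarz inequality,

$$\|\hat Q_k-Q\|_2\le\sqrt{\beta(\sigma^2-\sigma_0^2)}+\frac{\sigma_0}{\sqrt{2k}}\le\sigma\sqrt{\beta+\frac1{2k}}.\qquad\square$$

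**Proof of Theorem 1:** For $x,y>0$,

$$\frac{(e^{-x}-e^{-y})^2}{(1-e^{-2x})(1-e^{-2y})}=\frac{\sinh^2((x-y)/2)}{\sinh x\,\sinh y}\le\frac{(x-y)^2}{4xy}.\tag{8}$$

To see the inequality, let $s(x)=\sinh(x)/x$ and suppose that $x\ge y$. The function $s$ is increasing and satisfies $1\le s\le\cosh$. Thus

$$s((x-y)/2)^2\le s(x/2)\cosh(x/2)=s(x)\le s(x)s(y).$$

Put $\lambda=mv_t/2$. Then $r_t^m=e^{-\lambda}$ and $\varphi_t(\theta_m)=e^{-\lambda W}$, where $kW$ is chi-square with $k$ degrees of freedom. By (8), condition (6) holds with

$$\beta=E\left[\frac{(W-1)^2}{4W}\right]=\frac14\Big(\frac k{k-2}-1\Big)=\frac1{2(k-2)}.$$

Lemma 2 completes the proof. □

**Proof of Theorem 2:** We first count nodes. For $t\ge2$, each coordinate of $Z_t$ is a multiple of $a_{t-1}\ge\sqrt{2/t}$. Its absolute value is at most $\sum_{s<t}\sqrt{8/s}\le2\sqrt{8(t-1)}$. It therefore has at most $8\sqrt{t(t-1)}+1\le8t$ possible values, which gives the bound on the width.

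It remains to verify (6) with $\beta=C/k$. Fix $t$ and $m$, and put $p=p_t$, $\lambda=mv_t/2$ and $\bar\lambda=\min(\lambda,1)$. By (5), $\varphi_t(\theta_m)$ has the law of

$$\kappa=\prod_{j=1}^k(1-y_j),\qquad y_j=2p\sin^2(s\zeta_j),\qquad s^2=\frac\lambda{2pk},$$

where the $\zeta_j$ are independent standard normals. Let $\mu=Ey_1=p(1-e^{-\lambda/(pk)})$ and $\Lambda=k\mu$. Since $1/8<p\le1/2$,

$$\mu\asymp\min(s^2,1),\qquad\Lambda\asymp\min(\lambda,k),\qquad\min(\Lambda,1)\asymp\bar\lambda\asymp1-e^{-2\lambda}.$$

Also $0\le y_1\le\min(1,s^2\zeta_1^2)$, so $\|y_1\|_4\le C\mu$.

Consider the denominator in (6). By unimodality, the density of $s\zeta_1$ modulo $\pi$ is at most $1/(s\sqrt{2\pi})+1/\pi$. Hence $P(y_1\le x\mu)\le C\sqrt x$ for $x>0$, and so $Ey_1^{-2/5}\le C\mu^{-2/5}$. The arithmetic–geometric mean inequality and Jensen's inequality give, for $k\ge5$,

$$E\Big[\Big(\sum_jy_j\Big)^{-2}\Big]\le k^{-2}\big(Ey_1^{-2/k}\big)^k\le k^{-2}\big(Ey_1^{-2/5}\big)^5\le C\Lambda^{-2}.$$

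Since $\kappa^2\le\exp(-\sum_jy_j)$ and $1/(1-e^{-x})\le1+1/x$, we obtain

$$\|(1-\kappa^2)^{-1}\|_2\le C/\bar\lambda.\tag{9}$$

For the numerator, write $\kappa-E\kappa$ as the sum of the martingale differences

$$D_j=(\mu-y_j)(1-\mu)^{k-j}\prod_{l<j}(1-y_l).$$

Because $E(1-y_l)^4\le1-\mu$, we have $\|D_j\|_4\le C\mu(1-\mu)^{(k-1)/4}\le C\mu e^{-\Lambda/5}$. The square function inequality (Burkholder, 1973) and Minkowski's inequality give

$$\|\kappa-E\kappa\|_4\le C\Big(\sum_j\|D_j\|_4^2\Big)^{1/2}\le\frac{C\Lambda e^{-\Lambda/5}}{\sqrt k}\le\frac{C\bar\lambda}{\sqrt k}.\tag{10}$$

Next we compare $E\kappa=(1-\mu)^k$ with $e^{-\lambda}$. If $\lambda\le k$, then $|1-\mu-e^{-\lambda/k}|\le C\lambda^2/k^2$, and both $1-\mu$ and $e^{-\lambda/k}$ are at most $e^{-\mu}$. Their $k$th powers thus differ by at most $C\lambda^2e^{-c\lambda}/k$. If $\lambda>k$, both powers are at most $e^{-ck}$. In either case,

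$$|E\kappa-e^{-\lambda}|\le C\bar\lambda/k.\tag{11}$$

By the Cauchy–Schwarz inequality and (9)–(11), the left side of (6) is at most

$$\|\kappa-e^{-\lambda}\|_4^2\,\|(1-\kappa^2)^{-1}\|_2\le C\bar\lambda/k\le(C/k)(1-e^{-2\lambda}).$$

Lemma 2 now applies. □

**Proof of Proposition 2:** The upper bound holds because $\hat\tau$ is a stopping time that uses only independent extra randomness.

By Theorem 2, each mesh estimate misses $Q(t,S_t)$ by more than $\varepsilon$ with conditional probability at most $1/9$. By Hoeffding's inequality, the median does so with probability at most $e^{-N/4}\le\varepsilon/T$. So the event $B$ that all $T$ medians are within $\varepsilon$ has probability at least $1-\varepsilon$.

Let $\tau$ be the first date at which $h(t,S_t)=Q(t,S_t)$. The process $Q(t,S_t)$ stopped at $\tau$ is a martingale with values in $[0,1]$. On $B$ we have $\hat\tau\le\tau$ and $h(\hat\tau,S_{\hat\tau})\ge Q(\hat\tau,S_{\hat\tau})-2\varepsilon$. Hence

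$$E[h(\hat\tau,S_{\hat\tau})]\ge E[Q(\hat\tau\wedge\tau,S_{\hat\tau\wedge\tau});B]-2\varepsilon\ge Q-3\varepsilon.\qquad\square$$

For the lower bounds we use Grothendieck's inequality (see Pisier, 2012) in the following form. If $\nu_1,\dots,\nu_J$ are real integrable functions on a measure space and $\psi_1,\dots,\psi_J$ lie in the unit ball of a real Hilbert space, then

$$\int\Big\|\sum_j\nu_j\psi_j\Big\|\le1.8\max_{\delta\in\{-1,1\}^J}\int\Big|\sum_j\delta_j\nu_j\Big|.\tag{12}$$

This follows from the usual matrix form by approximating the $\nu_j$ with simple functions.

**LEMMA 3** *Suppose that a mesh satisfies $|E\hat Q-Q|\le\varepsilon\le1/24$ for every unit payoff. Then there is a probability space carrying an array of nodes and weights of the same width, together with node indices $I_0,\dots,I_T$, with the following property. Put $\xi_t=X_t(I_t)$, and let $\mathcal F_t$ be generated by the array and $I_0,\dots,I_t$. For every $s<t$ and every continuous map $\Psi$ from $R^n$ into the unit ball of a real Hilbert space,*

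$$E\big\|E[\Psi(\xi_t)\mid\mathcal F_s]-P_{t-s}\Psi(\xi_s)\big\|\le24\varepsilon.\tag{13}$$

**Proof of Lemma 3:** Let $W_{s,t}=w_s\cdots w_{t-1}$ be the product of the weight matrices, with $W_{s,s}$ the identity, and let $\pi_s(i)=W_{0,s}(1,i)$. For $s<t$ and bounded Borel $F$, put

$$\nu_i(F)=\sum_jW_{s,t}(i,j)F(X_t(j))-P_{t-s}F(X_s(i)).$$

Suppose that $0\le F\le1$, and consider three payoffs that vanish except as specified. The first pays $P_{t-s}F$ at date $s$. The second pays $F$ at date $t$. The third offers both. All three have value $EF(S_t)$. If $\hat Q^{(1)},\hat Q^{(2)},\hat Q^{(3)}$ are their mesh estimates, the identity $|x-y|=2\max(x,y)-x-y$ gives

$$E\sum_i\pi_s(i)|\nu_i(F)|=E\big[2\hat Q^{(3)}-\hat Q^{(1)}-\hat Q^{(2)}\big]\le4\varepsilon.\tag{14}$$

For $|F|\le1$ the bound is $8\varepsilon$, by splitting $F$ into positive and negative parts.

If $\Psi$ takes finitely many values, apply (12) to the measure $E\sum_i\pi_s(i)(\cdot)$ and to the errors $\nu_i$ of the indicators of the level sets of $\Psi$. This yields

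$$E\sum_i\pi_s(i)\|\nu_i(\Psi)\|\le15\varepsilon.\tag{15}$$

Pointwise approximation and Fatou's lemma extend (15) to continuous $\Psi$.

Let $M_s(i)=\sum_jW_{s,T}(i,j)$. Taking $F=1$ and $t=T$ in (14) gives

$$E\sum_i\pi_s(i)|M_s(i)-1|\le4\varepsilon,\tag{16}$$

which also holds trivially for $s=T$. The payoff equal to one at date $T$ and zero earlier gives $|EM_0(1)-1|\le\varepsilon$.

Now give the array and the path $(i_0,\dots,i_T)$, $i_0=1$, the joint law

$$\frac1{EM_0(1)}\prod_{t<T}w_t(i_t,i_{t+1})\ P(\mathrm dX,\mathrm dw).$$

Given the array, $I$ is a Markov chain with transition probabilities $W_{s,t}(i,j)M_t(j)/M_s(i)$. In terms of the original law of the mesh, the left side of (13) equals

$$\frac1{EM_0(1)}\,E\sum_i\pi_s(i)\Big\|\sum_jW_{s,t}(i,j)M_t(j)\Psi(X_t(j))-M_s(i)P_{t-s}\Psi(X_s(i))\Big\|.$$

By (16), replacing $M_t$ and $M_s$ by one changes the expectation by at most $4\varepsilon$ each. With (15), the whole expression is at most $23\varepsilon/(1-\varepsilon)\le24\varepsilon$. □

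**Proof of Theorem 3:** We work on the probability space of Lemma 3. Let $H_s$ be the conditional entropy of $I_T$ given $\mathcal F_s$, in natural units. Then

$$\log b\ge H_0\ge H_1\ge\dots\ge H_T=0.$$

For $s<s'$, the difference $H_s-H_{s'}$ is the expected relative entropy of the law of $I_T$ given $\mathcal F_{s'}$ with respect to its law given $\mathcal F_s$. Given the array, $\xi_T$ is a function of $I_T$. Pinsker's inequality therefore gives, for $\|\Psi\|\le1$,

$$E\big\|E[\Psi(\xi_T)\mid\mathcal F_{s'}]-E[\Psi(\xi_T)\mid\mathcal F_s]\big\|\le\sqrt{2(H_s-H_{s'})}.\tag{17}$$

*Step 1: A bound in every dimension.* For an integer $L\le T/2$, take $\Psi(x)=\exp(\mathrm ix^1/\sqrt L)$, $s=T-2L$ and $s'=T-L$. Then $|P_L\Psi|=e^{-1/2}$ and $|P_{2L}\Psi|=e^{-1}$. By (13), the left side of (17) is at least $e^{-1/2}-e^{-1}-48\varepsilon\ge1/5$. Summing the entropy decrements over $L=1,2,4,\dots$ gives

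$$\log b\ge\lfloor\log_2T\rfloor/50.$$

This proves the theorem when $d<400\cdot2600^2$.

From now on assume that $d\ge400\cdot2600^2$, and put

$$m=\lfloor d/2600^2\rfloor,\qquad\eta=24\varepsilon+\sqrt{2/n}.$$

Then $m\ge400$. Since $\eta\le26/\sqrt d$, we also have $\eta\sqrt m\le1/100$. We will show that

$$H_{T-2L}-H_{T-L}\ge m/400\tag{18}$$

whenever $L=mu$ for a positive integer $u$ and $2L\le T$. Summing (18) over $u=1,2,4,\dots$ gives $\log b\ge(m/400)\lfloor\log_2(T/m)\rfloor$, which implies the theorem.

*Step 2: The increments are spread over many directions.* Let $\mathcal H$ be the space of complex square integrable functions of $\omega\sim N(0,I_n)$, regarded as a real Hilbert space. We use the Fourier features (cf Rahimi and Recht, 2007)

$$\Phi_\ell(x)=\exp\big(\mathrm i\,\omega\cdot x/\sqrt{n\ell}\big),$$

which are unit vectors in $\mathcal H$. The operator $P_a$ multiplies $\Phi_\ell$ by $\exp(-a|\omega|^2/(2n\ell))$, and $|\omega|^2/n$ has mean one and variance $2/n$. So (13) gives

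$$E\big\|E[\Phi_\ell(\xi_t)\mid\mathcal F_s]-e^{-(t-s)/(2\ell)}\Phi_\ell(\xi_s)\big\|\le\eta,\qquad0<t-s\le2\ell.\tag{19}$$

Put $s_j=T-2L+ju$ for $0\le j\le m$, and write $E_j$ for conditional expectation given $\mathcal F_{s_j}$. For $1\le j\le m$, define

$$y_j=\frac{\xi_{s_j}-\xi_{s_{j-1}}}{\sqrt{nu}},\qquad\chi_j=e^{-|y_j|^2/2},\qquad A_j=E_{j-1}[\chi_jy_jy_j^\top].$$

Apply (19) with $\ell=u$, and divide by the unimodular function $\Phi_u(\xi_{s_{j-1}})$. This gives $E\|E_{j-1}e^{\mathrm i\omega\cdot y_j}-e^{-1/2}\|\le\eta$. The Hermite expansion in $\omega$ begins

$$e^{\mathrm i\omega\cdot y}=e^{-|y|^2/2}\Big(1+\mathrm i\,\omega\cdot y-\tfrac12\big((\omega\cdot y)^2-|y|^2\big)+\cdots\Big).$$

Projecting onto degrees zero, one and two yields

$$E\chi_j\ge e^{-1/2}-\eta,\qquad E\big|E_{j-1}[\chi_jy_j]\big|\le\eta,\qquad E\|A_j\|_{\rm HS}\le\sqrt2\,\eta,\tag{20}$$

where HS denotes the Hilbert–Schmidt norm. The degree zero part of (19) with $\ell=u/2$ similarly gives $E\chi_j^2\le e^{-1}+\eta$. Since $|y_j|^2\ge2(1-\chi_j)$ and $\eta\le1/2000$,

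$$E[\chi_j|y_j|^2]\ge2(e^{-1/2}-e^{-1})-4\eta\ge0.47.\tag{21}$$

*Step 3: Decoupling and orthogonalization.* We introduce a decoupled tangent sequence, in the sense of de la Peña and Giné (1999). Given $\mathcal F_T$, let $y_1',\dots,y_m'$ be independent, with $y_j'$ drawn from the law of $y_j$ given $\mathcal F_{s_{j-1}}$. Let $\mathcal G_j$ be generated by $\mathcal F_{s_j}$ and $y_1',\dots,y_j'$. For $\mathcal F_T$-measurable variables, conditioning on $\mathcal G_j$ is the same as conditioning on $\mathcal F_{s_j}$. Given $\mathcal G_{j-1}$, the variable $y_j'$ has the same law as $y_j$ and is independent of $I_T$.

Write $\Phi=\Phi_L$, and define a real linear isometry $\iota_j:R^n\to\mathcal H$ by

$$\iota_jy=\mathrm i\,(\omega\cdot y)\,\Phi(\xi_{s_{j-1}}).$$

Let $\Pi_j$ be the projection onto the orthogonal complement of $\{\iota_ly_l,\iota_ly_l':l<j\}$. Both $\iota_j$ and $\Pi_j$ are $\mathcal G_{j-1}$-measurable, and $I-\Pi_j$ has rank at most $2m$. Set

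$$\alpha_j=e^{-|y_j|^2/2}\,\Pi_j\iota_jy_j,\qquad\alpha_j'=e^{-|y_j'|^2/2}\,\Pi_j\iota_jy_j',$$

$$\Gamma_j=\langle\alpha_j,\Phi(\xi_T)\rangle,\qquad\Gamma_j'=\langle\alpha_j',\Phi(\xi_T)\rangle.$$

Each of the sequences $(\alpha_j)$ and $(\alpha_j')$ consists of orthogonal vectors of norm at most one. By Bessel's inequality,

$$\sum_j\Gamma_j^2\le1,\qquad\sum_j(\Gamma_j')^2\le1.\tag{22}$$

*Step 4: The terminal node distinguishes $y_j$ from $y_j'$.* Averaging over $y_j'$ first and using (20), we get $|E\Gamma_j'|\le\eta$.

To bound $E\Gamma_j$ from below, note that $\Phi(\xi_{s_j})=\Phi(\xi_{s_{j-1}})\exp(\mathrm i\,\omega\cdot y_j/\sqrt m)$. By Taylor's formula,

$$\big\|\Phi(\xi_{s_j})-\Phi(\xi_{s_{j-1}})-\iota_jy_j/\sqrt m\big\|\le\sqrt3\,|y_j|^2/(2m).$$

We take the inner product with $\alpha_j$. The remainder contributes at most $2/m$ in absolute value, since $\|\alpha_j\|\le\chi_j|y_j|$ and $x^3e^{-x^2/2}<2$. Conditioning on $\mathcal G_{j-1}$ and using (20) gives $|E\langle\alpha_j,\Phi(\xi_{s_{j-1}})\rangle|\le\eta$. For the linear term, (20) and (21) give

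$$\begin{aligned}E\langle\alpha_j,\iota_jy_j\rangle&=E[\chi_j|y_j|^2]-E\operatorname{tr}\big((I-\Pi_j)\,\iota_jA_j\iota_j^*\big)\\&\ge0.47-\sqrt{2m}\,E\|A_j\|_{\rm HS}\ge0.45.\end{aligned}$$

Together these estimates show that

$$\sqrt m\,E\langle\alpha_j,\Phi(\xi_{s_j})\rangle\ge0.45-0.01-0.1\ge1/3.$$

The vector $\alpha_j$ is $\mathcal G_j$-measurable, and $0<T-s_j\le2L$. Applying (19) between $s_j$ and $T$ gives $E\Gamma_j\ge1/(3e\sqrt m)-\eta$. Hence

$$E\Gamma_j-E\Gamma_j'\ge\frac1{\sqrt m}\Big(\frac1{3e}-0.02\Big)\ge\frac1{10\sqrt m}.\tag{23}$$

*Step 5: From correlation to entropy.* For probability densities $p,p'$ with relative entropy $D(p\|p')$, we have $\int(\sqrt p-\sqrt{p'})^2\le D(p\|p')$. The Cauchy–Schwarz inequality then gives, for bounded $F$,

$$\Big|\int F(p-p')\Big|^2\le2D(p\|p')\int F^2(p+p').$$

Apply this to the joint law of $(y_j,I_T)$ and the variables generating $\mathcal G_{j-1}$, and to the same law with $y_j'$ in place of $y_j$. The variables $\Gamma_j$ and $\Gamma_j'$ are the same function of these two collections. The relative entropy is the mutual information of $y_j$ and $I_T$ given $\mathcal F_{s_{j-1}}$. It is at most $H_{s_{j-1}}-H_{s_j}$, because $y_j$ is $\mathcal F_{s_j}$-measurable.

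Summing over $j$ and using (23), the Cauchy–Schwarz inequality and (22), we find

$$\frac{\sqrt m}{10}\le\sum_{j=1}^m\sqrt{2(H_{s_{j-1}}-H_{s_j})\,E[\Gamma_j^2+(\Gamma_j')^2]}\le2\sqrt{H_{T-2L}-H_{T-L}}.$$

This is (18). □

**Proof of Corollary 1:** A mean absolute error of at most $\varepsilon$ implies a bias of at most $\varepsilon$. Since $d\le\varepsilon^{-2}\le T^{2/3}$, Theorem 3 gives $b^*\ge T^{c_0d/3}$.

Proposition 1(i) gives $b^*\le2+6T^{n+2}\varepsilon^{-2}\le T^{n+3}$. Theorem 2 and Lemma 1, with $k=\max(5,\lceil C_0\varepsilon^{-2}\rceil)$, give $b^*\le2k(8T)^k\le T^{C\varepsilon^{-2}}$. The smaller of these two bounds is at most $T^{Cd}$. □

**Proof of Proposition 3:** The proof of Lemma 3 uses only the Markov property, so (13) and (17) hold with the transition operators of this chain. Let $\Psi$ return the $s$th toss from the record at date $T$. Its conditional mean is zero given the record at date $s-1$, and has absolute value one given the record at date $s$. With $\varepsilon=1/2000$, it follows that

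$$H_{s-1}-H_s\ge(1-48\varepsilon)^2/2>\log(3/2).$$

Summing over $s=1,\dots,T$ completes the proof. □
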